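# One Transition per State: What Robust Off-Policy Evaluation Certifies at Radius 1/n

Claude

*Autonomous unpublished manuscript*

Distributionally robust off-policy evaluation places a Wasserstein ball around the $n_s$ transitions logged at each state $s$, and reports the worst and best values of the target policy over these balls. Existing guarantees use radii of order at least $n_s^{-1/2}$. We ask what the method certifies at radius $k/n_s$, which allows $k$ transitions per state to be moved. Let $\mathcal L_k$ be the worst-case value at this radius, with importance ratios normalized at each state, and let $R_\pi$ be the true value. We prove that

$$\mathbb E[\mathcal L_1\mathcal L_2\cdots\mathcal L_k]\le R_\pi^k$$

for every finite Markov decision process with nonnegative rewards, every discount factor and all sample sizes. None of the $k$ radii can be reduced. If transitions may be moved to a state of value zero, the same inequality holds for one trajectory of any fixed length, with its random visit counts and no mixing assumption. Thus one transition per state fixes the sign of the bias, and $k$ transitions give a confidence bound with no union bound over states.

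## 1. Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data logged under another policy. Wang, Gao and Zha (2020) proposed to quantify its uncertainty through a robust Markov decision process (MDP). At each state they put a Wasserstein ball around the empirical law of the action and the next state. They then minimize and maximize the importance-weighted value over these balls. In units of the diameter, their radius is of order $\sqrt{\log(|\mathcal S|n_s/\alpha)/n_s}$ at confidence level $1-\alpha$.

There is a much smaller natural scale. A ball of radius $1/n_s$ lets an adversary rewrite one logged transition. Such a ball typically misses the true law, and it shifts the estimate by much less than its standard error. Does it guarantee anything? And what does each further transition buy? Four difficulties stand in the way of an answer.

(I) The empirical chain reuses its observations whenever it revisits a state. Its value is therefore biased, in either direction. With fixed sample sizes no estimator is unbiased, since expectations are polynomial in the transition probabilities and the value is not.

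(II) At radius $k/n_s$, the robust Bellman inequality can fail at each state with probability close to one half. Combining state-wise events cannot work.

(III) Along a trajectory, $n_s$ depends on the transitions observed. This creates a second bias, of the same order as the effect of the ball.

(IV) Empirical importance ratios do not average to one, and the discrepancy compounds over the horizon.

We remove (IV) by normalizing the ratios at each state. This leaves the uncertainty set unchanged, has no effect on-policy, and is necessary. We then answer both questions exactly. Our contributions are the following.

- With fixed counts, the ball of radius $1/n_s$ contains a random model whose visitation distribution is exactly unbiased (Theorem 1).
- Each further transition controls one further moment (Theorem 2), and the radii are sharp (Proposition 1).
- With a null state available to the adversary, the same radii work for a single trajectory (Theorem 3). The two biases in (I) and (III) together cost only one transition.
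- We derive confidence bounds with explicit constants and no minimum sample size (Corollary 1), and a conservative estimate of the optimality gap in batch reinforcement learning (Corollary 2).

## Related Work

**Radii for Robust MDPs.** Rectangular uncertainty sets go back to Iyengar (2005) and Nilim and El Ghaoui (2005). Petrik and Russel (2019) observed that they need not be confidence regions. The frequentist guarantees we know of still rest on concentration at the square-root scale or above. These include Wang et al. (2020), Ramani (2026), and the anytime-valid sets of Kueffner et al. (2026), who divide the error probability among state-action pairs. We know of no earlier finite-sample guarantee at radius $O(1/n_s)$.

**Bias and Uncertainty in OPE.** Mannor et al. (2007) approximate the bias of the plug-in value by a second-order expansion. Grünewälder and Obermayer (2011) study unbiased estimation from complete episodes. Duan and Wang (2020) and Li et al. (2024) obtain near-minimax error bounds with logarithmic factors. Feng et al. (2021) give intervals for dependent data, given a function class that contains the true $Q$-function. Our inequalities have no remainder and no unspecified constant.

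**Sources of the Techniques.** Making a ratio unbiased by one size-biased draw is due to Lahiri (1951) and Midzuno (1951). Dereziński et al. (2019) found a determinantal version for least squares. Theorem 1 adapts this idea to the Bellman equation, with weights related to the random forests of Wilson (1996). The recursion in Theorem 2 resembles those for bounded size-bias couplings (Arratia and Baxendale 2015).

Replaying logged transitions without replacement is due to Fonteneau et al. (2010) and, with rejection sampling at each state, to Mandel et al. (2016). The reordering of a trajectory comes from van Aardenne-Ehrenfest and de Bruijn (1951); see also Diaconis and Freedman (1980). The main new step for trajectories is a deterministic comparison between products of robust values and repeated replay (Lemmas 3 and 4).

Section 2 describes the data and Section 3 the robust values. Section 4 states the moment inequalities. Sections 5 and 6 apply them, and Section 7 concludes. All proofs are in the Appendices.

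## 2. Off-Policy Evaluation

Consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, discount factor $\gamma\in(0,1)$, known initial law $d_0$ and known nonnegative rewards. Let $r(s)$ be the expected reward at $s$ under the target policy $\pi$, and let $P_\pi$ be the transition matrix under $\pi$. The value is

$$R_\pi=(1-\gamma)\,d_0^\top(I-\gamma P_\pi)^{-1}r .$$

Data are logged under a behavior policy $\pi_b$. As in Wang et al. (2020), the ratios $\beta_s(a)=\pi(a|s)/\pi_b(a|s)$ are known, finite and positive. An *outcome* at $s$ is a pair $z=(a,s')$ with law

$$\mu^\star_s(a,s')=\pi_b(a|s)P(s'|s,a).$$

We write $n_s$ for the number of outcomes observed at $s$ and $\hat\mu_s$ for their empirical law. Each result uses one of two data models.

**Assumption 1 (Fixed counts).** *The counts $n_s\ge1$ are deterministic. All outcomes are independent, and those at $s$ have law $\mu_s^\star$.*

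**Assumption 2 (One log).** *The state $s_0$ has an arbitrary law. Given the past, $z_t\sim\mu^\star_{s_t}$, and $s_{t+1}$ is drawn from a fixed kernel depending on $(s_t,z_t)$. For a fixed set $\mathcal S_0$ and integer $B$, the time $T$ of the $(B+1)$-th visit to $\mathcal S_0$ is almost surely finite. The data are $(s_t,z_t)_{t<T}$.*

An ordinary trajectory of length $B$ is the case where $s_{t+1}$ is the next state recorded in $z_t$ and $\mathcal S_0=\mathcal S$. Assumption 2 also covers i.i.d. sampling of states, random restarts, and a fixed number of episodes from a dedicated start state. It requires no ergodicity, and states may go unvisited.

## 3. Robust and Optimistic Values at Small Radii

Let $W$ be the Wasserstein distance for any metric of diameter at most one on $\mathcal A\times\mathcal S$. For $k\ge0$, put

$$\mathfrak M_k=\{\mu=(\mu_s)_{s\in\mathcal S}:\ W(\mu_s,\hat\mu_s)\le k/n_s\ \text{ whenever } n_s\ge1\}.$$

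This is the s-rectangular set of Wang et al. (2020) at radius $k/n_s$. Define

$$Q_\mu(s,s')=\frac{\sum_a\mu_s(a,s')\beta_s(a)}{\sum_{a,s''}\mu_s(a,s'')\beta_s(a)},\qquad R(\mu)=(1-\gamma)\,d_0^\top(I-\gamma Q_\mu)^{-1}r, \tag{1}$$

$$\mathcal L_k=\min_{\mu\in\mathfrak M_k}R(\mu),\qquad \mathcal U_k=\max_{\mu\in\mathfrak M_k}R(\mu).$$

The original formulation omits the denominator in (1). That denominator equals one at $\mu^\star$, and equals one identically when $\pi=\pi_b$. With it, the robust Bellman operator is always a $\gamma$-contraction. Both values can be computed by robust value iteration, with one linear-fractional program per state.

Under Assumption 2 we add an absorbing *null state* $\dagger$ with reward zero. The adversary may then use the outcomes $(a,\dagger)$, each at distance one from every other outcome. We denote the resulting minimum by $\mathcal L_k^\dagger$.

The normalization can be rewritten as a lazy step. Let $\bar a_s$ maximize $\beta_s$, and put $\omega_s(a)=\beta_s(a)/\beta_s(\bar a_s)\in(0,1]$. Let $e_s$ be the unit vectors of $\mathbb R^{\mathcal S}$, with $e_\dagger=0$. For $z=(a,s')$ define

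$$p_s(z)=(1-\omega_s(a))e_s+\gamma\,\omega_s(a)e_{s'},\qquad u_s(z)=(1-\gamma)\,\omega_s(a)\,r(s').$$

Also put $p_{\rm in}=\gamma d_0$ and $u_{\rm in}=(1-\gamma)d_0^\top r$.

**Lemma 1.** *We have $R(\mu)=u_{\rm in}+p_{\rm in}^\top y_\mu$, where $y_\mu$ is the unique solution of*

$$y(s)=\sum_z\mu_s(z)\big[u_s(z)+p_s(z)^\top y\big],\qquad s\in\mathcal S. \tag{2}$$

The proofs of the moment inequalities use only three properties of (2):

- Every vector $p$ is nonnegative with total mass below one.
- Every number $u$ is nonnegative.
- For Theorem 3, the *null outcome* $z_s^\dagger=(\bar a_s,\dagger)$ has $p=0$ and $u=0$.

**Remark 1 (Unknown behavior policy).** Index (2) by pairs $(s,a)$ and let the outcome be $s'$. Take $p(s')=\gamma\sum_{a'}\pi(a'|s')e_{(s',a')}$, $u(s')=(1-\gamma)r(s')$ and $p_{\rm in}(s,a)=\gamma d_0(s)\pi(a|s)$. The three properties still hold. Hence Theorems 1–3 and Corollary 1 also apply to the usual $(s,a)$-rectangular robust MDP with radii $k/n_{s,a}$. That version needs no knowledge of $\pi_b$ and allows any $\pi$.

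## 4. Moment Guarantees

### 4.1. Fixed Counts

**Theorem 1.** *Under Assumption 1, one can overwrite one observation at each state, at random, so that the new empirical law $\tilde\mu\in\mathfrak M_1$ satisfies*

$$\mathbb E\big[(I-\gamma Q_{\tilde\mu})^{-1}\big]=(I-\gamma P_\pi)^{-1}.$$

*Consequently $\mathbb E\mathcal L_1\le R_\pi\le\mathbb E\,\mathcal U_1$.*

The new observations are drawn as follows. Choose one transition out of every state under the target policy. Then reweight the joint choice by $\prod_C(1-\gamma^{|C|})$, where $C$ ranges over the cycles that it forms.

This law depends on $P$, so a statistician cannot sample from it. The adversary searches the whole ball and does not need to. One consequence is that the bias of the plug-in estimate $R(\hat\mu)$ is at most the expectation of the observable width $\mathcal U_1-\mathcal L_1$.

**Theorem 2.** *Under Assumption 1, for every integer $k\ge1$,*

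$$\mathbb E[\mathcal L_1\mathcal L_2\cdots\mathcal L_k]\le R_\pi^k\le\mathbb E[\mathcal U_1\mathcal U_2\cdots\mathcal U_k].$$

*If $R_\pi>0$, then also $\mathbb E[(\mathcal U_1\cdots\mathcal U_k)^{-1}]\le R_\pi^{-k}$.*

For a Poisson variable $N$ with mean $\lambda$, it is classical that $\mathbb E[1/((N+1)\cdots(N+k))]\le\lambda^{-k}$. This is the limiting case of one state with a rare exit. Theorem 2 says that no network of states, and no choice of importance ratios, needs more than that single state does.

### 4.2. One Finite-Length Trajectory

Given the counts, the outcomes along a trajectory are neither independent nor distributed according to $\mu^\star$. For example, the number of transitions into a state is determined to within one. The proof of Theorem 2 therefore breaks down, but its lower inequality survives with the same radii.

**Theorem 3.** *Under Assumption 2, with $n_s$ the random visit counts, for every integer $k\ge1$,*

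$$\mathbb E\big[\mathcal L_1^\dagger\mathcal L_2^\dagger\cdots\mathcal L_k^\dagger\big]\le R_\pi^k .$$

For $k=1$ the proof gives an explicit rule. Replace the last observation at each state by the null outcome, and assign the null outcome to unvisited states. The value of the resulting chain has expectation at most $R_\pi$.

### 4.3. Sharpness

**Proposition 1.** *Take the 0–1 metric on outcomes.*

(I) *Let $b_1,\dots,b_k\ge0$ be real with $\sum_jb_j<k(k+1)/2$. There is a two-state on-policy instance satisfying Assumption 1 with $\mathbb E\prod_j\mathcal L_{b_j}>R_\pi^k$. The same holds for $\mathcal L^\dagger$ under Assumption 2.*

(II) *Theorem 3 fails for $k=1$ if $T$ may be an arbitrary stopping time.*

(III) *Fix $C>0$ and $\alpha\in(0,1)$. There is an ergodic instance with fixed counts $n$ in which, with probability at least $1-\alpha$, the unnormalized flow equations*

$$\kappa(s')=(1-\gamma)d_0(s')+\gamma\sum_{s,a}\kappa(s)\mu_s(a,s')\beta_s(a),\qquad s'\in\mathcal S, \tag{3}$$

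*have no solution $\kappa\ge0$ for any $\mu$ within radius $C/\sqrt n$ of $\hat\mu$.*

Part (II) shows that Theorem 3 is not a consequence of optional stopping. Equations (3) are the constraints of the original program. Part (III) shows that, without normalization, this program can be infeasible even at a square-root radius.

## 5. Uncertainty Quantification

From now on rewards lie in $[0,1]$. Under Assumption 2, let $\mathcal U_k^\dagger$ be the maximum value when $\dagger$ is given reward one, and read $\mathcal L_k,\mathcal U_k$ as $\mathcal L_k^\dagger,\mathcal U_k^\dagger$.

**Corollary 1.** *Fix an integer $k\ge1$ and $\tau>0$.*

(I) *Under either assumption, each of the inequalities*

$$e^{-\tau/k}\mathcal L_k\le R_\pi,\qquad R_\pi\le1-e^{-\tau/k}(1-\mathcal U_k) \tag{4}$$

*holds with probability at least $1-e^{-\tau}$.*

(II) *Under Assumption 2 with $\tau<k$, the robust value with the null state and radii $k/n_s+\tau/k$ is at most $R_\pi$ with probability at least $1-e^{-\tau}$.*

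Part (II) is the direct counterpart of the lower bound in Theorem 2 of Wang et al. (2020). It accounts for the randomness of the counts and has no residual term. Its error probability involves neither $|\mathcal S|$ nor the smallest transition probability.

To bound the length of (4), let $m_s=\sum_i\omega_s(a_i)$ be the effective number of observations at $s$. Let $\hat d^\top=(1-\gamma)d_0^\top(I-\gamma Q_{\hat\mu})^{-1}$. In these definitions, give each unvisited state one fictitious observation $(\bar a_s,s)$. This does not change $\mathfrak M_k$ for $k\ge1$.

**Proposition 2.** *For the 0–1 metric, the interval (4) has length at most*

$$\frac{\tau}{k}+2kH\sum_s\frac{\hat d(s)}{m_s},\qquad H=\frac1{1-\gamma}.$$

*Under Assumption 1, $H$ may be replaced by the larger of the spans of $(I-\gamma Q_\mu)^{-1}r$ at a minimizing and a maximizing $\mu$.*

Consider on-policy data with $n$ observations per state. Choose $\tau=\log(2/\alpha)$ and $k=\lceil\sqrt{\tau(1-\gamma)n/2}\,\rceil$. For every $n\ge1$, the interval has coverage at least $1-\alpha$ and length at most

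$$\sqrt{\frac{8\log(2/\alpha)}{(1-\gamma)n}}+\frac{2}{(1-\gamma)n}.$$

The corresponding bound of Wang et al. (2020, Proposition 4) is of order $(1-\gamma)^{-1}\sqrt{\log(|\mathcal S|n/\alpha)/n}$. Ours has the minimax dependence on the horizon (Azar et al. 2013), with no logarithm of $|\mathcal S|$, $n$ or $1/(1-\gamma)$.

The span in Proposition 2 stays bounded as $\gamma\to1$ when the chains in the ball mix uniformly. Coverage never depends on such mixing. We do not claim that (4) is asymptotically efficient at a given MDP.

## 6. Batch Reinforcement Learning

In stochastic programming, the optimal value of a sample average maximization is biased upward. This underlies the standard estimates of an optimality gap (Mak et al. 1999). It fails for infinite-horizon MDPs, even with one action. Suppose a state with reward zero moves with probability $q$ to an absorbing state with reward one, and otherwise stays. Its value $\gamma q/(1-\gamma+\gamma q)$ is strictly concave in $q$.

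One transition per pair restores the property. Use the formulation of Remark 1, and let $R^*$ be the optimal value. Let $\mathcal U_k^*$ be the maximum of $\mathcal U_k$ over deterministic policies, which optimistic value iteration computes.

**Corollary 2.** *Under either assumption, $\mathbb E\,\mathcal U_1^*\ge R^*$. For every fixed policy $\pi$ with robust value $\mathcal L_1$,*

$$\mathbb E[\mathcal U_1^*-\mathcal L_1]\ge R^*-R_\pi .$$

*Moreover, $R^*\le\mathcal U_k^*+\tau/k$ with probability at least $1-e^{-\tau}$.*

The policy $\pi$ here must be chosen independently of the evaluation data.

## 7. Concluding Remarks

At the scale $1/n_s$, the radius of a rectangular Wasserstein set counts the moments of the value that the set controls. Two questions remain open. We do not know whether the null state can be removed from Theorem 3. We also do not know whether that theorem holds after pooling several trajectories of prescribed lengths. Independent trajectories can be evaluated separately and their inequalities multiplied.

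## Appendix A: Proofs for Section 3

*Proof of Lemma 1.* Equation (2) has a unique solution because every $p_s(z)$ has mass below one. Put $v=(1-\gamma)r+\gamma y$ and $v(\dagger)=0$. For $z=(a,s')$,

$$u_s(z)+p_s(z)^\top y=(1-\omega_s(a))\,y(s)+\omega_s(a)\,v(s'). \tag{5}$$

Thus (2) says that $y=Q_\mu v$. Hence $v=(1-\gamma)(I-\gamma Q_\mu)^{-1}r$, and $R(\mu)=d_0^\top v=u_{\rm in}+p_{\rm in}^\top y$. □

We extend the notation to nonzero, nonnegative measures $\mu_s$. Let $M_\mu$ be the matrix with rows $\sum_z\mu_s(z)(e_s-p_s(z))^\top$. Let $y_\mu$ solve

$$M_\mu y=\Big(\sum_z\mu_s(z)u_s(z)\Big)_{s\in\mathcal S},$$

and put $D(\mu)=\det M_\mu$. Rescaling any $\mu_s$ changes neither $y_\mu$ nor $R(\mu)$.

A *configuration* $f=(z_s)_{s\in\mathcal S}$ selects one outcome at each state. We identify it with the corresponding point masses and write $\mu[f]=\prod_s\mu_s(z_s)$.

**Lemma 2.** *Every configuration has $D(f)>0$ and $R(f)\ge0$. Moreover,*

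$$D(\mu)=\sum_f\mu[f]D(f),\qquad D(\mu)R(\mu)=\sum_f\mu[f]D(f)R(f).$$

*Proof.* We have $M_f=I-A$, where $A\ge0$ has row sums below one. So $\det(I-tA)$ does not vanish for $t\in[0,1]$, and $M_f^{-1}\ge0$. This gives the first claim.

By Cramer's rule, $D(\mu)$ and each $D(\mu)y_\mu(s')$ are determinants whose row $s$ is a linear function of $\mu_s$. Expand them by multilinearity in the rows. □

## Appendix B: Proofs for Section 4.1

*Proof of Theorem 1.* Let $X$ be the data. For any data set $Y$, write $\hat R(Y)$ for the value of its empirical law. Independently of $X$, choose independent uniform indices $I_s\in\{1,\dots,n_s\}$. For a configuration $f=(z_s)$, let $X^f$ be $X$ with observation $I_s$ at each state $s$ replaced by $z_s$.

Consider the event that the selected observations already form $f$. Its probability given $X$ is $\hat\mu[f]$. Its unconditional probability is $\mu^\star[f]$, and conditionally on it $X$ has the law of $X^f$. Hence, for every function $\varphi$,

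$$\mathbb E\big[\hat\mu[f]\,\varphi(X)\big]=\mu^\star[f]\;\mathbb E\varphi(X^f). \tag{6}$$

Draw an independent configuration $F$ with probabilities $\mu^\star[f]D(f)/D(\mu^\star)$. Multiply (6) by $D(f)$, sum over $f$ and use Lemma 2. This gives

$$D(\mu^\star)\,\mathbb E\varphi(X^F)=\mathbb E[D(\hat\mu)\varphi(X)].$$

Apply this identity to $\hat R\varphi$, and then use Lemma 2 and (6) again:

$$\mathbb E\big[\hat R(X^F)\varphi(X^F)\big]=\sum_f\frac{\mu^\star[f]D(f)R(f)}{D(\mu^\star)}\;\mathbb E\varphi(X^f). \tag{7}$$

The coefficients on the right sum to $R(\mu^\star)=R_\pi$. Taking $\varphi=1$ gives $\mathbb E\hat R(X^F)=R_\pi$. The law of $F$ depends on neither $r$ nor $d_0$, so the matrix identity follows. The empirical law $\tilde\mu$ of $X^F$ lies in $\mathfrak M_1$, so $\mathcal L_1\le\hat R(X^F)\le\mathcal U_1$. □

*Proof of Theorem 2.* If $R_\pi=0$, Theorem 1 gives $\mathcal L_1=0$ almost surely, and the claims follow. Otherwise draw an independent $F'$ with probabilities proportional to the coefficients in (7). Then

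$$\mathbb E\big[\hat R(X^F)\varphi(X^F)\big]=R_\pi\,\mathbb E\varphi(X^{F'}). \tag{8}$$

Build $X^F$ and $X^{F'}$ with the same indices $I_s$. Any two data sets $Y,Y'$ among $X,X^F,X^{F'}$ then differ in at most one observation per state. By the triangle inequality for $W$,

$$\mathcal L_{j+1}(Y)\le\mathcal L_j(Y'),\qquad \mathcal U_{j+1}(Y)\ge\mathcal U_j(Y'). \tag{9}$$

Let $A_k=\mathbb E[(\mathcal L_0\cdots\mathcal L_{k-1})(X^F)]$, with $A_0=1$. Since $\mathcal L_0=\hat R$, equations (8) and (9) give

$$A_k=R_\pi\,\mathbb E\big[(\mathcal L_1\cdots\mathcal L_{k-1})(X^{F'})\big]\le R_\pi A_{k-1}.$$

Using (9) once more, $\mathbb E[(\mathcal L_1\cdots\mathcal L_k)(X)]\le A_k\le R_\pi^k$. Replacing $\mathcal L$ by $\mathcal U$ reverses each inequality.

For the last claim, (8) with $\varphi=1\{\hat R=0\}$ shows that $\hat R(X^{F'})>0$ almost surely. Let $A_k'=\mathbb E[(\mathcal U_0\cdots\mathcal U_{k-1})^{-1}(X^{F'})]$, with $A_0'=1$. In (8), take $\varphi=(\mathcal U_0\cdots\mathcal U_{k-1})^{-1}$ on $\{\hat R>0\}$ and zero elsewhere. Then

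$$R_\pi A_k'\le\mathbb E\big[(\mathcal U_1\cdots\mathcal U_{k-1})^{-1}(X^F)\big]\le A_{k-1}' .$$

By (9), $\mathbb E[(\mathcal U_1\cdots\mathcal U_k)^{-1}(X)]\le A_k'\le R_\pi^{-k}$. □

## Appendix C: Proofs for Section 4.2

**Padded models.** A *pool* $N$ is a finite set of labelled observations, each consisting of a state and an outcome. Let $N_s$ be those at $s$. The *padded model* of $N$ has measures

$$\mu_s=\delta_{z_s^\dagger}+\sum_{i\in N_s}\delta_{z_i}.$$

Write $M_N$, $y_N$, $D(N)$ and $R(N)$ for its associated quantities.

Call a subset of $N$ *$j$-thin* if it has at most $j$ observations at each state. A 1-thin subset $F$ determines a configuration $f_F$, with null outcomes at the remaining states. Lemma 2 becomes

$$D(N)=\sum_{F\subseteq N}D(f_F),\qquad D(N)R(N)=\sum_{F\subseteq N}D(f_F)R(f_F), \tag{10}$$

with both sums over 1-thin subsets. In particular, $D(N)$ is positive and increases with $N$.

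**Replay.** To *execute* a pair $(p,u)$, move to state $s$ with probability $p(s)$. With the remaining probability, stop with payoff $u/(1-\|p\|_1)$.

An *episode* on $N$ first executes $(p_{\rm in},u_{\rm in})$. Whenever it is at a state $s$, it removes a uniformly chosen observation $i$ from what remains of $N_s$, and executes $(p_i,u_i)=(p_s(z_i),u_s(z_i))$. If nothing remains at $s$, it stops with payoff zero.

Let $V_k(N)$ be the expected product of the payoffs of $k$ successive episodes, where removed observations are never returned. Put $V_0=1$.

**Lemma 3.** *For every pool, $V_1(N)\ge R(N)$.*

*Proof.* Let $Y_N(s)$ be the expected payoff of an episode that is at $s$ with pool $N$. We prove $Y_N\ge y_N$ by induction on $|N|$. Both sides vanish at $s$ if $N_s$ is empty, so let $n=|N_s|\ge1$. Put $y=y_N$ and $g=M_N^{-1}e_s$. For $i\in N_s$, put

$$b_i=e_s-p_i,\qquad K_i=b_i^\top g,\qquad \varepsilon_i=u_i-b_i^\top y .$$

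Row $s$ of $M_N$ is $e_s^\top+\sum_ib_i^\top$. Applying it to $g$ and to $y$ gives

$$\sum_iK_i=1-g(s),\qquad\sum_i\varepsilon_i=y(s). \tag{11}$$

Since $M_{N-i}=M_N-e_sb_i^\top$, the matrix determinant lemma gives $D(N-i)=(1-K_i)D(N)$. Thus $0<1-K_i\le1$ by (10). Substitution shows that $y_{N-i}=y-\varepsilon_ig/(1-K_i)$. Therefore

$$t_i:=u_i+p_i^\top y_{N-i}=y(s)+\frac{(1-g(s))\,\varepsilon_i}{1-K_i}.$$

Each $t_i$ is nonnegative. By (11),

$$\sum_it_i\ge\sum_i(1-K_i)t_i=(n-1+g(s))\,y(s)+(1-g(s))\,y(s)=n\,y(s).$$

The induction hypothesis now gives

$$Y_N(s)=\frac1n\sum_i\big(u_i+p_i^\top Y_{N-i}\big)\ge\frac1n\sum_it_i\ge y(s).$$

Finally, $V_1(N)=u_{\rm in}+p_{\rm in}^\top Y_N\ge R(N)$. □

An episode may consume many observations at one state, so Lemma 3 cannot simply be iterated. The next proof shows that it is enough to reserve one observation per state for each later episode. For $E\subseteq N$, let $N^E$ be the pool in which the outcomes in $E$ are replaced by null outcomes.

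**Lemma 4.** *Fix a pool $N_0$, and let $\ell_j=\min\{R(N_0^E):E\subseteq N_0\text{ is }j\text{-thin}\}$. Then*

$$V_k(N_0)\ge\ell_0\ell_1\cdots\ell_{k-1}.$$

*Proof.* We construct weights $\lambda_k(E)\ge0$ on the $k$-thin subsets of $N_0$ such that

$$V_k(N)\ge\sum_{E\subseteq N}\lambda_k(E)\ \text{ for all }N\subseteq N_0,\qquad\sum_{E\subseteq N_0}\lambda_k(E)\ge\ell_0\cdots\ell_{k-1}. \tag{12}$$

For $k=0$, put weight one on the empty set. Suppose (12) holds for $k$. Let $Z$ be the payoff of the first episode on $N$, and let $J$ be the set of observations it removes. Then

$$V_{k+1}(N)=\mathbb E[Z\,V_k(N\setminus J)]\ge\sum_{E\subseteq N}\lambda_k(E)\,\mathbb E\big[Z\,1\{J\cap E=\emptyset\}\big].$$

Drawing a null outcome ends an episode with payoff zero. The last expectation therefore equals $V_1(N^E)$.

For a 1-thin $F\subseteq N_0$, let $f$ be the configuration that it determines in $N_0^E$, and put

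$$h_E(F)=D(f)R(f)/D(N_0^E)\ge0 .$$

This number does not depend on $N$. Lemma 3, equation (10) and the inequality $D(N^E)\le D(N_0^E)$ give

$$V_1(N^E)\ge R(N^E)\ge\sum_{F\subseteq N}h_E(F),\qquad\sum_{F\subseteq N_0}h_E(F)=R(N_0^E)\ge\ell_k .$$

Define $\lambda_{k+1}(E')=\sum_{E\cup F=E'}\lambda_k(E)h_E(F)$. These weights are supported on $(k+1)$-thin sets and satisfy (12) for $k+1$. Taking $N=N_0$ proves the lemma. □

Under Assumption 2, call $(z_t,s_{t+1})$ a *card* of state $s_t$, pointing to $s_{t+1}$. The *pile* of a state lists its cards for $t<T$ in chronological order. The following lemma is the classical last-exit argument.

**Lemma 5.** *Condition on $s_0$, on the last card of each nonempty pile, and on the multiset of its other cards. Then those other cards are in uniformly random order, independently across piles.*

*Proof.* The probability of a log is the probability of $s_0$ times the product of its card probabilities. It is enough to show that any reordering that fixes the last cards is again a possible log.

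Follow the reordered piles from $s_0$ until reaching a state whose pile is exhausted. At each state $s$, the number of its cards minus the number of cards pointing to it is $1\{s=s_0\}-1\{s=s_T\}$. Hence the walk ends at $s_T$. The unused cards are then balanced at every state, and $s_T$ has none.

Suppose some state has an unused card. Among such states, choose the one whose last departure in the original log is latest. Its last card is unused and points to some state $x$. By balance, $x$ also has an unused card, so $x\ne s_T$. The original log therefore departed from $x$ later still, which is a contradiction.

So the new walk uses all the cards. It visits the same multiset of states before time $T$ and ends at $s_T$. The stopping rule therefore ends it at the same time $T$. □

*Proof of Theorem 3.* Let $N_0$ be the observed pool with the last observation at each visited state removed. Let $E\subseteq N_0$ be $j$-thin. After normalization, the padded model of $N_0^E$ is the empirical law with at most $j+1$ observations per visited state replaced by null outcomes. Unvisited states are unconstrained. Hence $\mathcal L_{j+1}^\dagger\le\ell_j$, and Lemma 4 gives

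$$\mathcal L_1^\dagger\cdots\mathcal L_k^\dagger\le V_k(N_0).$$

It remains to show that $\mathbb EV_k(N_0)\le R_\pi^k$. Generate the log from independent infinite i.i.d. piles, one per state, by always taking the first unused card. With fresh randomness for the executions, run $k$ episodes that read these same piles in order from the beginning.

Each card that the replay reads is independent of the replay's past. By Lemma 1, the payoffs $Z_1,\dots,Z_k$ are therefore independent with mean $R_\pi$.

Let $G$ be the event that these episodes read only observations in $N_0$. By Lemma 5, reading $N_0$ in chronological order has the same conditional law as drawing from it uniformly without replacement. Thus

$$\mathbb EV_k(N_0)=\mathbb E[Z_1\cdots Z_k\,1_G]\le R_\pi^k. \qquad\square$$

## Appendix D: Proof for Section 4.3

*Proof of Proposition 1.* (I) The initial state has reward one. It moves with probability $q\in(0,1)$ to an absorbing state with reward zero, and otherwise stays. Then

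$$R_\pi=\phi(q):=\frac{1-\gamma}{1-\gamma+\gamma q},\qquad\mathcal L_b=\mathcal L_b^\dagger=\phi\big(\min\{1,\hat q+b/n\}\big),$$

where $n\hat q$ is binomial with parameters $n$ and $q$. Under Assumption 2, this sample arises by restarting after every transition. Put $\theta=q+(1-\gamma)/\gamma$. A second-order expansion gives

$$\frac{\mathbb E\prod_j\mathcal L_{b_j}}{R_\pi^k}=1+\frac1{n\theta}\Big[\frac{k(k+1)}2\cdot\frac{q(1-q)}\theta-\sum_jb_j\Big]+o(1/n).$$

The ratio $q(1-q)/\theta$ can be made arbitrarily close to one, so the bracket can be made positive.

(II) In the same example, stop at the first $n$ with $n\hat q+1<nq$. A centered, nondegenerate random walk is almost surely unbounded below, so this time is finite. At that time $\mathcal L_1^\dagger>R_\pi$.

(III) Take $m$ states, a uniform $d_0$, and two actions with $\pi_b=(1/2,1/2)$ and $\beta=(3/2,1/2)$. Either action keeps the current state with probability $1-\epsilon$, and otherwise moves to a uniform state. Let $\hat q_s$ be the observed frequency of the first action at $s$.

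Choose $m$ with $\Phi(3C+1)^m<\alpha/2$, where $\Phi$ is the standard normal distribution function. For large $n$, with probability at least $1-\alpha/2$, some state has

$$\hat q_s>\frac12+\frac{3C+1}{2\sqrt n}.$$

Choose $\epsilon>0$ with $mn\epsilon\le\alpha/2$. Then all observations are self-loops with probability at least $1-\alpha/2$. On both events, every $\mu$ in the ball satisfies, at that state,

$$\sum_a\mu_s(a,s)\beta_s(a)\ge\frac12+\hat q_s-\frac{3C}{2\sqrt n}\ge1+\frac1{2\sqrt n}.$$

For $\gamma$ close enough to one, (3) would force $\kappa(s)\ge(1-\gamma)/m+\kappa(s)$, which is impossible. □

## Appendix E: Proofs for Sections 5 and 6

*Proof of Corollary 1.* (I) We have $\mathcal L_k^k\le\mathcal L_1\cdots\mathcal L_k$. Markov's inequality and Theorem 2 or 3 give the lower bound. If $R_\pi=0$, then $\mathcal L_k=0$ almost surely. The upper bound is the lower bound for the reward $1-r$.

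(II) Let $\mu$ attain $\mathcal L_k^\dagger$. Put $\epsilon=\tau/k$ and $\mu_s'=(1-\epsilon)\mu_s+\epsilon\,\delta_{z_s^\dagger}$. Then $\mu'$ lies in the enlarged ball. Iterating (2) shows that $y_{\mu'}\le(1-\epsilon)y_\mu$, so

$$R(\mu')-u_{\rm in}\le e^{-\tau/k}(\mathcal L_k^\dagger-u_{\rm in}).$$

The proof of Theorem 3 applies with $u_{\rm in}$ replaced by zero. It gives $\mathbb E(\mathcal L_k^\dagger-u_{\rm in})^k\le(R_\pi-u_{\rm in})^k$. Markov's inequality finishes the proof. □

*Proof of Proposition 2.* The length is

$$1-e^{-\tau/k}+e^{-\tau/k}(\mathcal U_k-\mathcal L_k)\le\tau/k+\mathcal U_k-\mathcal L_k .$$

Let $\mu$ attain $\mathcal L_k$. By (2), $M_{\hat\mu}(y_\mu-y_{\hat\mu})=\xi$, where

$$\xi(s)=\sum_z(\mu_s-\hat\mu_s)(z)\big[u_s(z)+p_s(z)^\top y_\mu\big].$$

By (5), the bracket is a convex combination of values of $v$, whose span is at most $(1-\gamma)H$. Hence $|\xi(s)|\le(1-\gamma)Hk/n_s$. Also $M_{\hat\mu}=\operatorname{diag}(m_s/n_s)(I-\gamma Q_{\hat\mu})$. It follows that

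$$R(\hat\mu)-\mathcal L_k\le kH\sum_s\hat d(s)/m_s .$$

The same argument for the reward $1-r$ bounds $\mathcal U_k-R(\hat\mu)$. □

*Proof of Corollary 2.* Fix a deterministic optimal policy of the true MDP. Its optimistic value is at most $\mathcal U_k^*$. Apply Theorem 1 or 3 to this policy with reward $1-r$, and to $\pi$ with reward $r$. The last claim follows from (4), since $1-e^{-\tau/k}(1-U)\le U+\tau/k$ for $U\in[0,1]$. □
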